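# Sharp Limits of Joint Weighting and Multiple Robustness under Discrete Covariate Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-site studies often transport a treatment effect to a target site that records fewer covariates than the source. Han, Shen and Zubizarreta handle this mismatch with separate models for the propensity score and the density ratio, and they suggest modeling the two jointly. We determine the cost of doing so. We consider one source and one target with $n$ observations each, where the target supplies only covariates. The shared covariate has $d$ levels and the unshared covariate has a fixed number $k\ge2$ of levels. We assume bounded outcomes, strict positivity and fixed working functions. If either the joint weight or the regression on the shared covariate is correct, the minimax error for the target mean under treatment has order
$$\min\{1,\ n^{-1/2}+d^{3/4}(d\wedge n)^{1/8}/n\}.$$
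Root-$n$ estimation is therefore possible exactly when $d=O(n^{4/7})$, whereas without mismatch it is possible for every $d$. We also find the minimax rate for every enlargement of their robustness conditions in terms of their four nuisance functions and the joint weight. The root-$n$ threshold is always $n^{2/3}$, $n^{4/7}$ or $\sqrt n\log n$. For a fixed number of competing joint weights or competing regressions, the thresholds are $n$ and $n^{(k+1)/(2k)}$, respectively. The lower bounds allow data pooling and are attained with one message of counts from the target.

## 1 Introduction

Transporting a causal effect between sites requires two adjustments. A propensity score $\pi$ removes confounding in the source, and a density ratio $\zeta$ corrects for covariate shift. When both sites record the same covariates, only the *joint weight* $\omega=\zeta/\pi$ matters, and one model for $\omega$ together with one outcome model gives a doubly robust estimator.

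Under *covariate mismatch*, some confounders are recorded only in the source. Han, Shen and Zubizarreta [1] then use four nuisance functions: $\pi$, $\zeta$, the outcome regression $m$, and its projection $\tau$ on the shared covariates. Their Theorem 2 requires one of $\pi,m$ and one of $\zeta,\tau$ to be correctly specified. Their conclusion proposes joint modeling of $\pi$ and $\zeta$ as a way to handle high-dimensional covariates.

We show how far these guarantees can be improved when the covariates are discrete. A single unshared binary covariate turns double robustness in $(\omega,\tau)$ from a *dimension-free* property into one that gives root-$n$ accuracy only up to $n^{4/7}$ strata. Every additional protection formed from these five functions has a similar price, which we compute up to constants. Except when the working functions give no improvement in rate, the price is set by *how many observations from one stratum* are needed to tell two specifications apart.

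### 1.1 Related Work and Contributions

The estimator of [1] builds on Zeng et al. [2], whose global minimax bounds concern the case without mismatch. Its robustness is a two-stage form of sequential double robustness [3, 4], and its use of several candidate models follows [5, 6]. Chattopadhyay et al. [7] construct joint weights directly. These papers give sufficient conditions for particular estimators. Structure-agnostic lower bounds [8, 9] assume known error bounds for the nuisance estimates and do not measure the effect of a finite number of strata. We obtain matching upper and lower bounds in $n$ and $d$ when it is unknown which working functions are correct.

For an ordinary treatment effect with $d$ strata and no working models, Zeng et al. [10] proved the lower bound $n^{-1/2}+d/(n\log n)$, and Tan and Syrgkanis [11] report a matching estimator. This rate reappears as our worst case. Our proof for that case adapts the polynomial approximation and moment-matching method used in [10–12]. Our contribution lies in the intermediate rates, which to our knowledge are new for robust causal estimation.

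The closest technical work is in distribution testing. The exponents in our rates $\rho_2$ and $\rho_4$ occur in closeness testing [13] and in the conditional independence tests of Canonne et al. [14]. From that literature we borrow unbiased polynomial statistics and the device of hiding light strata among heavy ones.

The testing results do not give our bounds. The testing radius in [14] is at least of order $d^{1/4}/\sqrt n$, which is too large for root-$n$ estimation with growing $d$. Their hard alternatives need only be far from independence, whereas ours must satisfy a second nonlinear constraint exactly and must move the estimand. Theorem 1(b) shows that the shape of this second constraint changes the exponent. Finally, our clipping step resembles limited translation [15], and the max–min combination of pairwise estimators follows [16].

## 2 Preliminaries

The source observes $n$ independent copies of $(X,A,Y)\sim P$. Here $A$ is a binary treatment and $X=(V,U)\in\{1,\dots,d\}\times\{1,\dots,k\}$. The target independently observes $n$ copies of $V\sim Q$. These are the data used by a source-specific estimator in [1]. Define
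$$\pi(x)=P(A=1\mid X=x),\qquad \zeta(v)=\frac{Q(v)}{P(V=v)},\qquad \omega(x)=\frac{\zeta(v)}{\pi(x)},$$
$$m(x)=E(Y\mid X=x,A=1),\qquad \tau(v)=E_P\{m(X)\mid V=v\}.$$
The estimand is
$$\mu=E_Q\{\tau(V)\}=E_P\{A\,\omega(X)Y\}.$$
Under the identification conditions of [1, Theorem 1], this is the target mean of $Y(1)$.

Fix $k\ge2$ and a known $0<\kappa\le1/(8k)$, and let $n\ge9$ and $d\ge2$. We assume the following.

- **(A1)** (Bounded outcomes): $|Y|\le1$.
- **(A2)** (Positivity of treatment and selection): $V$ has the same support in both sites, and on it $\kappa\le\pi\le1-\kappa$ and $\kappa\le\zeta\le1/\kappa$.
- **(A3)** (Positivity of the unshared covariate): $P(U=u\mid V=v)\ge\kappa$ on that support.
- **(A4)** (Working functions): The analyst has nonrandom functions $\bar\pi,\bar\zeta,\bar m,\bar\tau$ that obey the same bounds as $\pi,\zeta,m,\tau$. We put $\bar\omega=\bar\zeta/\bar\pi$.

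The stratum probabilities are unknown and otherwise unrestricted. Assumption (A4) removes the difficulty of fitting the working models. Our lower bounds therefore also hold for any working models that contain the functions we construct.

A *scenario* is a subset $S\subseteq\{\pi,\zeta,\omega,m,\tau\}$. It *holds* if each function in $S$ equals its working version on the support, with nothing assumed about the other functions. Any two of $\pi,\zeta,\omega$ determine the third, so we omit sets containing exactly two of them. This leaves twenty scenarios.

Ten scenarios meet both $\{\pi,m\}$ and $\{\zeta,\tau\}$. They form the family $\mathcal H$ covered by [1]. The other ten form the families
$$\mathcal I=\big\{\{\tau\},\{\zeta,\tau\},\{\omega\},\{\omega,m\},\{\omega,\tau\}\big\},\qquad 
\mathcal N=\big\{\emptyset,\{\pi\},\{m\},\{\pi,m\},\{\zeta\}\big\}.$$

For a family $\mathcal G$ of scenarios, define
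$$\mathcal R(\mathcal G)=\sup_{\bar\pi,\bar\zeta,\bar m,\bar\tau}\ \inf_{\hat\mu}\ \sup_{(P,Q)}\ \{E(\hat\mu-\mu)^2\}^{1/2}.$$
The inner supremum is over laws satisfying (A1)–(A3) under which some $S\in\mathcal G$ holds. The estimator may use the working functions and the pooled data. The constants $c,C$ and those in $\asymp$ depend only on $k$, $\kappa$ and, in Theorem 3, the number of candidates.

## 3 Site-specific Estimators

### 3.1 Stratum Counts

Round each treated outcome at random to $\pm1$, preserving its mean. Each stratum $v$ then has $3k+1$ cells: one for the target, and for each $u$ one untreated cell and two treated cells.

Each site forms $B=2k+3$ disjoint folds with independent Poisson sizes of mean $n'=n/(2B)$. A site runs out of data with probability at most $2/n$, and in that case we report zero. All final estimates are truncated to $[-1,1]$. At a cost of $4/n$ in mean squared error, we may thus treat all cell counts as independent Poisson variables. The target sends its counts to the source, which computes everything else.

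Let $\lambda$ be the vector of expected counts in one stratum and one fold. We suppress the index $v$ and use the linear coordinates
$$p_u=n'P(V=v,U=u),\qquad a_u=p_u\pi_u,\qquad y_u=a_um_u,\qquad q=n'Q(v).$$
Write $p=\sum_up_u$ and $|\lambda|=p+q$. Then
$$\Theta:=n'\mu=\sum_v\phi(\lambda),\qquad \phi(\lambda)=q\tau=\frac qp\sum_u\frac{p_uy_u}{a_u},\qquad\phi(0)=0 .$$

Let $\Lambda$ be the cone of vectors allowed by (A1)–(A3), including zero. Let $\Lambda(S)$ be the subcone on which $S$ holds. On $\Lambda$ we have $a_u\ge\kappa^2p$ and $q\le p/\kappa$.

### 3.2 Linear Estimators

Given a linear form $\ell$ in each stratum, let $\hat\Theta[\ell]$ be the sum of its values at the counts of the first fold. We use
$$\ell_\tau=q\bar\tau,\qquad \ell_\omega=q\bar\tau+\sum_u\bar\omega_u(y_u-a_u\bar\tau),$$
$$\ell_H=q\bar\tau+\sum_u\bar\omega_u(y_u-a_u\bar m_u)+\bar\zeta\sum_up_u(\bar m_u-\bar\tau).$$
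The last form gives the estimator of [1]. Direct expansion shows that
$$\begin{aligned}
\ell_\tau-\phi&=q(\bar\tau-\tau),\\
\ell_\omega-\phi&=\sum_ua_u(\bar\omega_u-\omega_u)(m_u-\bar\tau),\\
\ell_H-\phi&=\sum_u\bar\omega_up_u(\pi_u-\bar\pi_u)(m_u-\bar m_u)+p(\bar\zeta-\zeta)(\tau-\bar\tau).
\end{aligned}\tag{1}$$

Call $\ell$ *exact* for $S$ if $\ell=\phi$ on $\Lambda(S)$. Then $\hat\Theta[\ell]/n'$ is unbiased under $S$ and has variance $O(1/n)$. The form $\ell_H$ is exact throughout $\mathcal H$, and one of $\ell_\tau,\ell_\omega$ is exact for each scenario in $\mathcal I$.

Without mismatch we would have $m=\tau$. The form $\ell_\omega$ would then be exact for both $\{\omega\}$ and $\{\tau\}$, giving the root-$n$ rate for every $d$.

### 3.3 Handling Covariate Mismatch

We next correct a linear estimator in the well-populated strata. Put $\psi=\phi-\ell$. Then $\psi\,p\prod_ua_u$ is a homogeneous polynomial of degree $k+2$ in the cell means, with bounded coefficients. Hence $\psi$ is a linear combination of monomials divided by $p\prod_ua_u$.

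In each term, replace every factor of the numerator by its count. Replace every reciprocal $1/x$, for $x\in\{p,a_1,\dots,a_k\}$, by $1/(1+N)$, where $N$ is the count with mean $x$. Use a different fold for each of the $2k+3$ factors. Call the result $\hat\psi$, and define
$$\tilde\Theta[\ell]=\hat\Theta[\ell]+\sum_v\hat\psi .$$
This estimator remains unbiased when $\ell$ is exact. Otherwise its bias in a stratum decays exponentially with $p$.

## 4 Federated Estimator

Let $S_1,S_2$ have exact forms $\ell_1,\ell_2$. A *certificate of degree $r$* is a homogeneous polynomial $F$ of degree $r$ in each stratum, with uniformly bounded coefficients, such that
$$F\le0\ \text{ on }\Lambda(S_1),\qquad F\ge|\phi-\ell_1|^r\ \text{ on }\Lambda(S_2).\tag{2}$$
All degrees used below satisfy $2\le r<B$.

Estimate each monomial of $F$ by a product of counts from $r$ different folds. Multiply by $(1-\kappa^2)^N$, where $N$ is the stratum's source count in a further fold. Summing over strata gives an unbiased estimator $\hat Z$ of
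$$Z=\sum_vF(\lambda)e^{-\kappa^2p}.$$
With $\Delta(z)=d^{1-1/r}\{(k+1)z_+\}^{1/r}$, define
$$\hat\Theta_{12}=\text{the projection of }\hat\Theta[\ell_2]\text{ on the interval }\tilde\Theta[\ell_1]\pm\Delta(\hat Z).\tag{3}$$

For several scenarios, construct one estimator $\hat\Theta_{ij}=\hat\Theta_{ji}$ for each pair. If the pair shares an exact form, including when $i=j$, use its linear estimator. The final estimator is
$$\hat\mu=\frac1{n'}\max_i\min_j\hat\Theta_{ij}.\tag{4}$$
If scenario $i^*$ holds, then $n'\hat\mu$ lies between $\min_j\hat\Theta_{i^*j}$ and $\max_i\hat\Theta_{ii^*}$. For a bounded number of scenarios, it therefore suffices to prove upper bounds for pairs.

## 5 Theoretical Guarantees

For integers $r\ge2$, define
$$\rho_r=1\wedge\Big\{\frac1{\sqrt n}+\frac{d^{1-1/r}(d\wedge n)^{1/(2r)}}n\Big\},\qquad 
\tilde\rho_r=1\wedge\Big\{\frac1{\sqrt n}+\frac{d^{1-1/r}}n\Big\},$$
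and let $\rho_\infty=1\wedge\{n^{-1/2}+d/(n\log n)\}$. All proofs are in the Appendix.

### 5.1 Joint Weighting

**Theorem 1.** *Under (A1)–(A4), the following hold.*

*(a) If $\mathcal G=\{\{\omega\},\{\tau\}\}$, then $\mathcal R(\mathcal G)\asymp\rho_4$.*

*(b) If, in addition, $k=2$ and the laws are restricted by $m(v,1)\ge m(v,2)$ for all $v$, then the minimax risk has order $\rho_3$.*

*(c) If $\mathcal G=\{\{\omega\},\{m,\tau\}\}$, then $\mathcal R(\mathcal G)\asymp\rho_2$.*

By part (b), knowing only the direction of the unshared covariate's association with the outcome improves the exponent. By part (c), a loss remains even if both regressions are correct whenever the joint weight is wrong.

### 5.2 Enlarging the Robustness Conditions

**Theorem 2.** *Under (A1)–(A4), $\mathcal R(\mathcal H)\asymp n^{-1/2}$. For every family $\mathcal G\supsetneq\mathcal H$,*
$$\mathcal R(\mathcal G)\asymp\begin{cases}\rho_\infty&\text{if }\mathcal G\cap\mathcal N\ne\emptyset,\\ \rho_4&\text{if }\mathcal G\cap\mathcal N=\emptyset\text{ and both }\{\omega\},\{\tau\}\in\mathcal G,\\ \rho_2&\text{otherwise.}\end{cases}$$

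Thus all five scenarios in $\mathcal I$ can be added at no cost in rate when $d=O(n^{4/7})$. No scenario can be added at the root-$n$ rate once $d/n^{2/3}\to\infty$.

### 5.3 Multiple Candidate Models

The model-mixing step in [1] scores candidates for $\pi$ and $m$ on single observations. Our scores for $\omega$ and $\tau$ use $2$ and $k+1$ observations from a common stratum, respectively, and the resulting rates cannot be improved.

**Theorem 3.** *Assume (A1)–(A3) and fix $J\ge2$. Suppose the analyst has $J$ candidates for one nuisance function, each as in (A4), and knows only that one is correct. The minimax risk, maximized over candidate lists, has order*

*(a) $\tilde\rho_2$ if the candidates are for $\omega$;*

*(b) $\tilde\rho_{k+1}$ if the candidates are for $\tau$.*

Table 1 gives the resulting thresholds.

**Table 1.** Necessary and sufficient conditions on the number of strata.

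| Correct functions | Root-$n$ rate | Uniform consistency |
|---|---|---|
| ($\pi$ or $m$) and ($\zeta$ or $\tau$) | every $d$ | every $d$ |
| one of $J$ candidates for $\omega$ | $d=O(n)$ | $d=o(n^2)$ |
| $\omega$ or ($m$ and $\tau$) | $d=O(n^{2/3})$ | $d=o(n^{3/2})$ |
| $\omega$ or $\tau$, with $k=2$ and known direction | $d=O(n^{3/5})$ | $d=o(n^{5/4})$ |
| $\omega$ or $\tau$ | $d=O(n^{4/7})$ | $d=o(n^{7/6})$ |
| one of $J$ candidates for $\tau$ | $d=O(n^{(k+1)/(2k)})$ | $d=o(n^{1+1/k})$ |
| no assumption | $d=O(\sqrt n\log n)$ | $d=o(n\log n)$ |

Like Theorem 2 of [1], these results concern one treatment arm. The lower bounds also hold for the average treatment effect, since our constructions set the untreated outcomes to zero. Requiring correct joint weights in *both* arms is a stronger assumption. The identity $1/\zeta=\pi/\zeta+(1-\pi)/\zeta$ shows that it amounts to specifying both $\pi$ and $\zeta$.

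## 6 Examples

We give the strata behind the rate $\rho_2$. Let $U$ have levels $+$ and $-$, and take
$$\bar\pi=\tfrac12,\qquad\bar\zeta=1,\qquad\bar\omega=2,\qquad\bar m_\pm=\pm\tfrac12,\qquad\bar\tau=0.\tag{5}$$
For $k>2$, split level $-$ evenly into $k-1$ levels. This preserves $\phi$ and every scenario in all our two-level constructions.

Write a stratum as $(p_+,p_-;a_+,a_-;y_+,y_-;q)$. In each row of Table 2, two strata satisfy a scenario in $\mathcal I$ and their midpoint satisfies a scenario in $\mathcal H$. Their equal mixture has the same expected counts as the midpoint, but a different mean of $\phi$.

**Table 2.** Strata with matching first moments.

| Scenario | First stratum | Second stratum | Scenario at midpoint | $\phi$: first, second, midpoint |
|---|---|---|---|---|
| $\{\zeta,\tau\}$ | $(20,12;15,3;9,-3;32)$ | $(20,12;5,9;1,-3;32)$ | $\{\pi,\zeta,\omega,m\}$ | $0,\ 0,\ 4$ |
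| $\{\omega,m\}$ | $(24,8;18,6;9,-3;48)$ | $(8,24;2,6;1,-3;16)$ | $\{\zeta,m,\tau\}$ | $12,\ -4,\ 0$ |
| $\{\omega,\tau\}$ | $(12,20;9,15;8,-8;48)$ | $(28,4;7,1;0,0;16)$ | $\{\zeta,m\}$ | $0,\ 0,\ 4$ |

We also use the stratum
$$\lambda^\circ=(2,2;\,1,1;\,\tfrac12,-\tfrac12;\,4).$$
It satisfies every scenario, and all its cells have positive means.

## 7 Conclusion

With discrete covariates and mismatch, a joint weight cannot replace separate models for $\pi$ and $\zeta$ without losing dimension-free double robustness. We have found the order of this loss and estimators that attain it.

Several questions remain. Our upper bounds use fixed $k$ and (A3), and we have not optimized constants or constructed confidence intervals. Counts from sparse strata carry no formal privacy guarantee. We also do not treat the global estimator of [1], which uses target outcomes under an additional exchangeability assumption.

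# APPENDIX

## A Lemmas for the upper bounds

**Lemma A.1.** *For linear forms $\ell$ with bounded coefficients, $\hat\Theta[\ell]$ and $\tilde\Theta[\ell]$ have variance at most $Cn$, and*
$$|E\tilde\Theta[\ell]-\Theta|\le\Delta\Big(\sum_v|\phi-\ell|^re^{-\kappa^2p}\Big).\tag{6}$$
*If the coefficients of $F$ in stratum $v$ are at most $\delta_v$ in absolute value, then*
$$\operatorname{Var}\hat Z\le C\sum_v\delta_v^2\,p^re^{-\kappa^2p}.\tag{7}$$

*Proof.* Strata are independent and $\sum_vp=n'$. A linear form in the counts has variance at most $Cp$, which handles $\hat\Theta[\ell]$.

For $N\sim\operatorname{Poi}(x)$, we have $E(1+N)^{-1}=(1-e^{-x})/x$. The inequality
$$\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)}$$
bounds the second moment by $x^{-2}+3x^{-3}$. Hence $\operatorname{Var}\{(1+N)^{-1}\}\le4x^{-3}$.

Consider one product in $\hat\psi$. If $p\le1$, its second moment is at most $Cp$, since the reciprocals are at most one. If $p>1$, divide each of its $k+2$ counts by $p$ and multiply each of its $k+1$ reciprocals by $p$. The rescaled factors are independent, with bounded means and variances $O(1/p)$, so their product has variance $O(1/p)$. Undoing the scaling multiplies this by $p^2$. In both cases $\operatorname{Var}\hat\psi\le Cp$.

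Independence of the folds gives $E\hat\psi=\psi(1-b)$, where
$$b=1-(1-e^{-p})\prod_u(1-e^{-a_u})\le\min\{1,(k+1)e^{-\kappa^2p}\}.$$
The bias of $\tilde\Theta[\ell]$ is $-\sum_v\psi b$. Hölder's inequality and $b^r\le b$ give (6).

Finally, a stratum's contribution to $\hat Z$ has second moment at most
$$C\delta_v^2(p+p^2)^re^{-(2\kappa^2-\kappa^4)p}\le C\delta_v^2p^re^{-\kappa^2p}.\qquad\square$$

**Lemma A.2.** *Given a certificate of degree $r$, the estimator $\hat\Theta_{12}/n'$, truncated to $[-1,1]$, has root mean squared error at most $C\rho_r$ under either scenario.*

*Proof.* The function $\Delta$ is nondecreasing and subadditive. Put
$$T=|\tilde\Theta[\ell_1]-E\tilde\Theta[\ell_1]|+\Delta(|\hat Z-Z|).$$

Under $S_1$, the center of the interval in (3) is unbiased and $Z\le0$. Every point of the interval is therefore within $T$ of $\Theta$.

Under $S_2$, (2) and (6) bound the bias of the center by $\Delta(Z)$. The distance from $\Theta$ to the interval is therefore at most $T$. Since projection is a contraction,
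$$|\hat\Theta_{12}-\Theta|\le|\hat\Theta[\ell_2]-\Theta|+T,$$
and $\hat\Theta[\ell_2]$ is unbiased.

By (7), $\operatorname{Var}\hat Z\le C\sum_v(p\wedge1)\le C(d\wedge n)$. Jensen's inequality now gives
$$ET^2\le C\{n+d^{2-2/r}(d\wedge n)^{1/r}\}.\qquad\square$$

**Lemma A.3.** *The following pairs $(S_1,S_2)$ have certificates.*

1. *Degree 2: $S_1\in\mathcal H$ and $S_2\in\mathcal I$.*
2. *Degree 2: $(\{\omega\},\{\zeta,\tau\})$.*
3. *Degree 2: $(\{\tau\},\{\omega,m\})$.*
4. *Degree 4: $(\{\omega\},\{\tau\})$.*
5. *Degree 3: $(\{\omega\},\{\tau\})$ under the restriction of Theorem 1(b).*

*Proof.* We give each $F$ up to a positive constant factor. Define the linear residuals
$$R_\pi=(a_u-\bar\pi_up_u)_u,\qquad R_m=(y_u-\bar m_ua_u)_u,\qquad R_\zeta=q-\bar\zeta p,$$
$$R_{m\tau}=\sum_up_u(\bar m_u-\bar\tau),\qquad R_{\pi\tau}=\sum_u(y_u-a_u\bar\tau)/\bar\pi_u .$$
Each vanishes when the functions in its subscript are correct. Moreover,
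$$p(\tau-\bar\tau)=R_{m\tau}+\sum_u\frac{R_{m,u}}{\pi_u}=R_{\pi\tau}-\sum_u\frac{R_{\pi,u}(m_u-\bar\tau)}{\bar\pi_u}.\tag{8}$$

*Case 1.* Take $\ell_1=\ell_H$. One of the vectors
$$(R_\pi,R_\zeta),\quad(R_\pi,R_{\pi\tau}),\quad(R_m,R_\zeta),\quad(R_m,R_{m\tau})$$
vanishes on $\Lambda(S_1)$. Call it $R$. By (1) and (8), throughout $\Lambda$,
$$|\ell_H-\phi|\le C\min\{\|R_\pi\|,\|R_m\|\}+C\min\{|R_\zeta|,\,p|\tau-\bar\tau|\}\le C\|R\|.$$
Take $F=\|R\|^2$.

*Case 2.* Take $\ell_1=\ell_\omega$ and $F=\|R_\pi\|^2-\kappa^{-2}R_\zeta^2$. If $\omega$ is correct, then $R_{\pi,u}=(p_u/p)R_\zeta/\bar\omega_u$, so $F\le0$. If $\zeta$ is correct, then $F=\|R_\pi\|^2$ and $\ell_\omega-\phi=\sum_u\bar\omega_uR_{\pi,u}(m_u-\bar\tau)$.

*Case 3.* Take $\ell_1=\ell_\tau$ and $F=R_{m\tau}^2-k\kappa^{-2}\|R_m\|^2$. If $\tau$ is correct, (8) gives $F\le0$. If $m$ is correct, then $F=R_{m\tau}^2$ and $\phi-\ell_\tau=\zeta R_{m\tau}$.

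*Case 4.* Take $\ell_1=\ell_\omega$ and $F=\|G\|^2$, where
$$G_u=\bar\omega_ua_up-qp_u=pa_u(\bar\omega_u-\omega_u).$$
This vanishes if $\omega$ is correct. By (1), $|\ell_\omega-\phi|$ is at most both $C\|G\|/p$ and $Cp$. Multiplying these bounds and squaring gives $|\ell_\omega-\phi|^4\le CF$.

*Case 5.* Take $\ell_1=\ell_\omega$ and $F=(\ell_\omega-\ell_\tau)D$, where $D=\bar\omega_1a_1p_2-\bar\omega_2a_2p_1$. If $\omega$ is correct, then $D=0$. If $\tau$ is correct, then
$$\ell_\omega-\ell_\tau=\ell_\omega-\phi=(m_1-m_2)D/p.$$
Since $0\le m_1-m_2\le2$ and $|D|\le Cp^2$, we obtain $F=(m_1-m_2)D^2/p\ge c|\ell_\omega-\phi|^3$. $\square$

## B Lemmas for the lower bounds

In this section $\mathcal R$ denotes any of the risks in Theorems 1–3. Let $\Lambda_1,\Lambda_2$ be the cones of two allowed scenarios or candidates, for one choice of working values. For Theorem 1(b), intersect them with $\{m_1\ge m_2\}$. Treated outcomes are $\pm1$ and untreated outcomes are zero. For a prior $\Pi$ on $\Lambda$, let $\bar\Pi$ denote the resulting Poisson mixture for the counts of one stratum.

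We always have
$$\mathcal R\ge cn^{-1/2}.\tag{9}$$
To see this, use two strata with $\zeta=1$, $\pi=1/2$ and uniform $U$. Let the treated outcome be $1$ in the first stratum and $-1$ in the second, and let all working functions be correct. Estimating $\mu=2Q(1)-1$ is then the problem of estimating a Bernoulli mean from $2n$ draws. This settles all lower bounds for $d=2$, so assume $d\ge3$.

**Lemma B.1.** *There is $c_0>0$ with the following property. Let $d'\le d-2$, and let $\Pi_i$ be finitely supported priors on $\Lambda_i$ with equal means. Suppose that*
$$d'E_{\Pi_i}(|\lambda|+|\lambda|^2)\le c_0n\quad(i=1,2),\qquad \operatorname{TV}(\bar\Pi_1^{\otimes d'},\bar\Pi_2^{\otimes d'})\le0.1 .$$
*Then $\mathcal R\ge c(n^{-1/2}+\Gamma/n)$, where $\Gamma=d'|E_{\Pi_1}\phi-E_{\Pi_2}\phi|$.*

*Proof.* By (9), we may assume $\Gamma\ge4\sqrt n$. Draw $d'$ strata independently from $\Pi_i$. Let $\mathsf p$, $\mathsf q$ and $\Theta$ be their totals of $p$, $q$ and $\phi$.

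Normalizing the two sites separately would change $\zeta$ and $\omega$. We instead add two strata with $\zeta=2$ and $\zeta=1/2$, respectively. In both, $U$ is uniform, $\pi=1/2$, $m=0$, and all working functions are correct. Give them source intensities
$$x_1=n+(\mathsf p-2\mathsf q)/3,\qquad x_2=2n+(2\mathsf q-4\mathsf p)/3,$$
and leave any remaining strata empty. Each site now has total intensity exactly $3n$. The means $\bar x_j=Ex_j$ are the same under both priors, and they exceed $n/2$ for small $c_0$.

The variances of $x_1,x_2,\Theta$ are at most $2c_0n$. For small $c_0$, the event
$$|x_j-\bar x_j|\le\sqrt n/40\quad(j=1,2),\qquad|\Theta-E\Theta|\le\sqrt n$$
has probability at least $0.99$. Condition each prior on this event. Dividing the intensities by $3n$ then gives an admissible pair $(P,Q)$ with $\mu=\Theta/(3n)$. The values of $\mu$ under the two priors are separated by at least $2\delta$, where $\delta=\Gamma/(12n)$.

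On this event, replacing $x_j$ by $\bar x_j$ changes the law of the added Poisson counts by Kullback–Leibler divergence at most
$$3\sum_j(x_j-\bar x_j)^2/\bar x_j\le12/1600.$$
By Pinsker's inequality, the change in total variation is at most $0.07$. The two laws of all counts are therefore within total variation $0.1+2(0.01+0.07)<1/3$. The two error probabilities of any test sum to at least $2/3$.

By Chebyshev's inequality, both sites have at least $n$ observations except with probability $3/(2n)\le1/6$. Apply an estimator with maximal root mean squared error $R$ to $n$ randomly chosen observations from each site. Thresholding it gives a test with each error probability at most $R^2/\delta^2+1/6$. Hence $R^2\ge\delta^2/6$. $\square$

We also need a standard bound. If two priors on $\{|\lambda|\le M\}$ have equal moments of all degrees below $r$, then
$$\operatorname{TV}(\bar\Pi_1,\bar\Pi_2)\le\sum_{j\ge r}(2M)^j/j!.\tag{10}$$
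Indeed, expand the exponential in the Poisson probability $e^{-|\lambda|}\lambda^N/N!$. The terms of total degree below $r$ cancel between the priors. The absolute values of the terms of degree $j$, summed over $N$, total $(2|\lambda|)^j/j!$.

An *$r$-pair* consists of finitely supported probability measures $\nu_i$ on $\Lambda_i$, not depending on $n$ or $d$, with equal moments of all degrees below $r$ and different means of $\phi$.

**Lemma B.2.** *If an $r$-pair exists with $r\ge2$, then $\mathcal R\ge c\tilde\rho_r$. If also $\lambda^\circ\in\Lambda_1\cap\Lambda_2$, then $\mathcal R\ge c\rho_r$.*

*Proof.* Put $d'=d-2$. For $0<t\le1$, let $\nu_i^t$ be the law of $t\lambda$ under $\nu_i$.

For the first claim, take $\Pi_i=\nu_i^t$ with $t=c_1\min\{(d')^{-1/r},n/d'\}$. By (10), the total variation in Lemma B.1 is at most $Cd't^r$. That lemma applies for small $c_1$, with $\Gamma\asymp d't$.

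For the second claim, take
$$\Pi_i=\beta\delta_{\lambda^\circ}+(1-\beta)\nu_i^t,\qquad\beta=c_1\frac{d'\wedge n}{d'},\qquad t=c_1\min\{(\beta/d')^{1/(2r)},\,n/d'\}.$$
Since $\bar\Pi_2\ge\beta\operatorname{Poi}(\lambda^\circ)$, writing $\nu=\nu_1-\nu_2$ gives
$$\chi^2(\bar\Pi_1\|\bar\Pi_2)\le\frac1\beta\iint\exp\Big\{\sum_j\frac{(t\lambda_j-\lambda_j^\circ)(t\lambda'_j-\lambda_j^\circ)}{\lambda_j^\circ}\Big\}\,d\nu(\lambda)\,d\nu(\lambda'),$$
where $j$ runs over cells.

Expand the integrand as an absolutely convergent power series in $(t\lambda,t\lambda')$. Only terms of degree at least $r$ in each argument survive integration, so the right side is at most $Ct^{2r}/\beta$. The Kullback–Leibler divergence between the $d'$-fold products is thus at most $Cc_1^{2r}$. Also $d'E(|\lambda|+|\lambda|^2)\le Cc_1n$. For small $c_1$, Lemma B.1 applies with
$$\Gamma\asymp d't\asymp\min\{d^{1-1/r}(d\wedge n)^{1/(2r)},\,n\}.\qquad\square$$

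**Lemma B.3.** *Let $\mathcal M_i\subseteq\Lambda_i$ lie in an affine space $\mathbb A$, and let $\mathcal P$ be the polynomials on $\mathbb A$ of degree below $r$. An $r$-pair exists if both of the following hold.*

*(i) The only $F\in\mathcal P$ with $F\le0$ on $\mathcal M_1$ and $F\ge0$ on $\mathcal M_2$ is zero.*

*(ii) No $F\in\mathcal P$ equals $\phi$ on $\mathcal M_1\cup\mathcal M_2$.*

*Proof.* Let $\Phi$ be the vector of monomials spanning $\mathcal P$, including the constant. By (i), the convex cone generated by $\Phi(\mathcal M_1)\cup-\Phi(\mathcal M_2)$ lies in no closed half-space. It is therefore the whole space.

By (ii), there are finitely supported signed measures $\sigma_i$ on $\mathcal M_i$ such that $\sigma_1-\sigma_2$ annihilates $\Phi$ but not $\phi$. Because the cone is the whole space, we can add finitely supported positive measures on $\mathcal M_i$ to $|\sigma_i|$ to obtain $\nu_i\ge|\sigma_i|$ with $\int\Phi\,d\nu_1=\int\Phi\,d\nu_2$.

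Both $(\nu_1,\nu_2)$ and $(\nu_1+\sigma_1,\nu_2+\sigma_2)$ are pairs of positive measures with matching moments. At least one pair has different integrals of $\phi$. Divide that pair by its common mass. $\square$

The next lemma is the source of the exponents $4/7$ and $3/5$.

**Lemma B.4.** *With the working values (5), the scenarios $\{\omega\}$ and $\{\tau\}$ admit a 4-pair. They also admit a 3-pair supported on $\{m_+>m_-\}$.*

*Proof.* Use the affine space with coordinates $(x,z,w,h,s)$ given by
$$a_\pm=1\pm x,\qquad p_\pm=z\pm w,\qquad y_\pm=s\pm h,\qquad q=4.$$
Put $e=w-xz$ and $g=z-xw$. Work in the neighborhood
$$|x|,\ |z-2|,\ |e|,\ |s|,\ |h-h_0|<\varepsilon,$$
where $h_0=0$ for $r=4$ and $h_0=1/2$ for $r=3$. For small $\varepsilon$, this neighborhood lies in $\Lambda$ and has $g>|h|$. When $h_0=1/2$, it also has $m_+>m_-$.

If $e=0$, then $\omega_\pm=2$ and $\phi=4s$. Also,
$$p_+y_+a_-+p_-y_-a_+=2(sg+he).$$
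Within the neighborhood, we can therefore take
$$\mathcal M_1=\{e=0\}\subset\Lambda(\{\omega\}),\qquad\mathcal M_2=\{s=-he/g\}\subset\Lambda(\{\tau\}).$$
We verify the conditions of Lemma B.3.

*Condition (i).* Let $F$ have degree below $r$, with $F\le0$ on $\mathcal M_1$ and $F\ge0$ on $\mathcal M_2$. Then $F=0$ on the intersection $I=\{e=s=0\}$. Each point of $I$ maximizes $F$ on $\mathcal M_1$, so $\partial_sF=0$ there. It also minimizes $F$ on $\mathcal M_2$, so $\partial_wF-(h/g)\partial_sF=0$. Thus $F$, $\partial_sF$ and $\partial_wF$ all vanish on $I$.

Write $F=F_0+sF_1+s^2F_2$, with $F_0$ and $F_1$ free of $s$. The polynomials $F_0$, $\partial_wF_0$ and $F_1$ vanish at $w=xz$ for an open set of $(x,z,h)$, and hence for all $(x,z,h)$. So $e^2$ divides $F_0$ and $e$ divides $F_1$. Since $e$ has degree two and $\deg F\le3$,
$$F=\gamma se+s^2F_2\tag{11}$$
for a constant $\gamma$.

If $r=3$, then $\gamma=0$ by degree. If $r=4$, restrict (11) to $\mathcal M_2$, where
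$$F=e^2\{-\gamma h/g+h^2F_2/g^2\}.$$
Fix $e\ne0$ and let $h\to0$ from either side. Nonnegativity forces $\gamma=0$.

Thus $F=s^2F_2$. Points with $s\ne0$ are dense in both sets, so $F_2$ satisfies the same sign conditions as $F$. It too has the form (11). Since $\deg F_2\le1$, it is zero.

*Condition (ii).* Suppose a polynomial $F$ of degree at most three equals $\phi$ on both sets. Then it vanishes on the graph $s=-he/g$. Since $g$ and $he$ are coprime, Gauss's lemma shows that the cubic $sg+he$ divides $F$. Hence $F=\gamma(sg+he)$ for a constant $\gamma$. On $\mathcal M_1$ this equals $\gamma sz(1-x^2)$, which cannot equal $4s$ throughout. $\square$

## C Proofs

### C.1 Proof of Theorem 1

The upper bounds in (a), (b) and (c) follow from Lemma A.2 and Cases 4, 5 and 1 of Lemma A.3, respectively.

For the lower bounds, apply the second part of Lemma B.2. Lemma B.4 supplies the pairs for (a) and (b). For (c), the second row of Table 2 gives a 2-pair, namely the equal mixture of its two strata and the point mass at their midpoint. $\square$

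### C.2 Proof of Theorem 2

The rate for $\mathcal H$ follows from (1) and (9).

**Families that avoid $\mathcal N$.** Two scenarios in $\mathcal H$ share an exact form. So do two scenarios that both contain $\omega$ or both contain $\tau$. Every other pair in $\mathcal H\cup\mathcal I$, except $(\{\omega\},\{\tau\})$, is covered by Cases 1–3 of Lemma A.3, because enlarging a scenario shrinks its cone. Case 4 covers the exception. Lemma A.2 and (4) give the upper bounds.

Each scenario in $\mathcal I$ is contained in one listed in the first column of Table 2, and every midpoint satisfies a scenario in $\mathcal H$. Lemma B.2 gives $\mathcal R(\mathcal G)\ge c\rho_2$. If $\mathcal G$ contains both $\{\omega\}$ and $\{\tau\}$, Theorem 1(a) gives $\mathcal R(\mathcal G)\ge c\rho_4$.

**Upper bound for arbitrary families.** Let $T_L$ be the Chebyshev polynomial of degree $L$, and define
$$\sum_{j=1}^L\alpha_jz^j=z\,\frac{1-T_L(2z-1)}{2L^2(1-z)},\qquad g(x)=\sum_{j=1}^L\alpha_je^{-jx/L}.$$
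On $[-1,1]$ we have $|T_L|\le1$ and $|T_L'|\le T_L'(1)=L^2$. It follows that
$$g(0)=1,\qquad0\le g(x)\le\min\{1,1/(Lx)\}.$$
The absolute coefficients of $T_L(2z-1)$ sum to $T_L(3)\le6^L$, which gives $\sum_j|\alpha_j|\le6^L$.

Use the construction of Section 3.3 with $\ell=0$, replacing $1/(1+N)$ by
$$h(N)=\frac{1-\sum_j\alpha_j(1-j/L)^{N+1}}{N+1}.$$
For $N\sim\operatorname{Poi}(x)$, summing the Poisson series gives $Eh(N)=\{1-g(x)\}/x$. The bias in one stratum is therefore at most
$$|\phi|\Big\{g(p)+\sum_ug(a_u)\Big\}\le C/L.$$

Also $|h(N)-(1+N)^{-1}|\le6^L(1-1/L)^N$. The replacement thus changes $\hat\psi$ by a variable with second moment at most
$$C\,6^{2(k+1)L}(1+p)^{2k+4}e^{-\kappa^2p/L}\le Ce^{C_1L}.$$
Take $L=\lceil(\log n)/(4C_1)\rceil$. The total variance is at most
$$C(n+dn^{1/4})\le C(n+d^2/\log^2n),$$
and the total bias is at most $Cd/\log n$. This gives the rate $\rho_\infty$.

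**Lower bound for families that meet $\mathcal N$.** It suffices to treat the single scenarios $\{\zeta\}$ and $\{\pi,m\}$, with the working values (5). Put $L=\lceil\log_2(10n^2)\rceil$ and $b_j=\binom{2L}{L+j}/\binom{2L}L$. Define the signed measure
$$\sigma=\sum_{j=-L}^L\frac{(-1)^jb_j}{j^2+1}\,(\delta_{j^2+2}-\delta_1).$$

If $f$ is a polynomial of degree at most $L$, then $\{f(j^2+2)-f(1)\}/(j^2+1)$ is a polynomial in $j$ of degree below $2L$. Its $2L$-th difference vanishes, so $\int f\,d\sigma=0$. Since $b_j\le1$, we have $\int d|\sigma|\le9$ and $\int x\,d|\sigma|\le9L$. The partial fraction expansion of $(L!)^2/\prod_{j=0}^L(z+j^2)$, evaluated at $z=2$, gives
$$-\int\frac{d\sigma}x=\sum_{j=-L}^L\frac{(-1)^jb_j}{j^2+2}=\frac12\prod_{j=1}^L\frac{j^2}{j^2+2}\ge\frac{e^{-4}}2 .\tag{12}$$

Under $\Pi_i$, select an atom $x$ of $\sigma$ with probability $|\sigma|(\{x\})/(9x)$, and put the remaining probability on $\lambda=0$. Given $x$, set $\xi=(-1)^i\operatorname{sign}\sigma(\{x\})$. Let $\lambda$ be $t$ times the following vector.

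| Scenario | $p_\pm$ | $a_\pm$ | $y_\pm$ | $q$ | resulting $\phi$ |
|---|---|---|---|---|---|
| $\{\zeta\}$ | $2(x+1)$ | $x$ | $\xi x$ | $4(x+1)$ | $4\xi(x+1)$ |
| $\{\pi,m\}$ | $(2\pm\xi)x$ | $p_\pm/2$ | $\pm p_\pm/4$ | $4(x+1)$ | $\xi(x+1)$ |

These vectors lie in the required cones because $x\ge1$.

A monomial in $\lambda$ of degree at most $L$ has the form $f_0(x)+\xi xf_1(x)$ with $\deg f_1<L$. The second term has mean $\pm\frac19\int f_1\,d\sigma=0$, so the two priors have equal moments through degree $L$. By (12), their means of $\phi$ differ by at least $ct$. Moreover,
$$E|\lambda|\le16t,\qquad E|\lambda|^2\le256t^2L,\qquad|\lambda|\le48tL^2.$$

Take $d'=\min\{d-2,n^2\}$ and $t=c_1\min\{1/L,n/d'\}$. For small $c_1$, we have $|\lambda|\le L/(4e)$, so (10) bounds the total variation between the products by $d'2^{-L}\le0.1$. Lemma B.1 applies with $\Gamma\ge c\min\{d/\log n,n\}$. $\square$

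### C.3 Proof of Theorem 3

**Upper bounds.** By (4), it suffices to treat two candidates. For joint weights $\omega^1,\omega^2$, put $r=2$, $\delta_v=\max_u|\omega^1_u-\omega^2_u|$, and
$$\ell_i=\sum_u\omega^i_uy_u,\qquad F=\sum_u(\omega^1_u-\omega^2_u)\{(\omega^1_u+\omega^2_u)a_up-2qp_u\}.$$
For regressions $\tau^1,\tau^2$, put $r=k+1$, $\delta_v=|\tau^1-\tau^2|$, and
$$\ell_i=q\tau^i,\qquad F=(\tau^1-\tau^2)\Big\{(\tau^1+\tau^2)\,p\prod_ua_u-2K\Big\},$$
where
$$K=\sum_up_uy_u\prod_{u'\ne u}a_{u'}=\tau\,p\prod_ua_u .$$

In both cases, $F$ is homogeneous of degree $r$ with coefficients $O(\delta_v)$. It is at most $-c\delta_v^2p^r$ under the first candidate and at least $c\delta_v^2p^r$ under the second. Under either candidate, $|\phi-\ell_1|\le C\delta_vp$. Since $\delta_v\le C$ and $r\ge2$, we may rescale $F$ by a constant so that $|F|\ge|\phi-\ell_1|^r$. Lemma A.1 then gives
$$|E\tilde\Theta[\ell_1]-\Theta|\le\Delta(|Z|),\qquad\operatorname{Var}\hat Z\le C|Z|.$$

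Choose $\hat\Theta[\ell_1]$ if $\hat Z\le0$ and $\hat\Theta[\ell_2]$ otherwise. Project the choice on the interval $\tilde\Theta[\ell_1]\pm\Delta(2|\hat Z|)$. Put $W=|\hat Z-Z|$.

If $W<|Z|/2$, the correct candidate is chosen and the half-width is at least the bias of the center. The error is then bounded by the fluctuations of the correct linear estimator and of the center, each of which has variance $O(n)$.

If $W\ge|Z|/2$, then $|\hat Z|\le3W$. The error is at most the fluctuation of the center plus $Cd^{1-1/r}W^{1/r}$. For $Z\ne0$,
$$E\big[W^{2/r}1\{W\ge|Z|/2\}\big]\le1+E\big[W1\{W\ge|Z|/2\}\big]\le1+\frac{2EW^2}{|Z|}\le C.$$
If $Z=0$, then $W=0$ almost surely. The root mean squared error for $\Theta$ is therefore $O(\sqrt n+d^{1-1/r})$.

**Lower bound in (a).** Take the candidates $(2,2)$ and $(8/5,8/3)$ for $(\omega_+,\omega_-)$. The two strata in the second row of Table 2 have the first weight, and their midpoint has the second. This is a 2-pair, so Lemma B.2 applies.

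**Lower bound in (b).** Use all $k$ levels and the affine space $\{q=2k\}$. Let $\mathcal M_1$ be the part of $\{\tau=0\}$ in a small neighborhood of the point with $p_u=2$, $a_u=1$ and $y_u=0$ for all $u$. Let $\mathcal M_2^\delta$ be its image under $y_u\mapsto y_u+\delta a_u$. For small $\delta>0$, this image lies in $\Lambda\cap\{\tau=\delta\}$.

We claim that condition (i) of Lemma B.3 holds with $r=k+1$ for some such $\delta$. Otherwise, there are separating polynomials of degree at most $k$, with unit coefficient norm, along a sequence $\delta\to0$. A subsequence converges to a nonzero polynomial $F$ that is both nonpositive and nonnegative on $\mathcal M_1$.

Thus $F$ vanishes on an open part of the graph obtained by solving $K=0$ for $y_1$. The polynomial $K$ is linear in $y_1$, with leading coefficient $p_1\prod_{u\ne1}a_u$. Since $k\ge2$, none of these factors divides the part of $K$ that is free of $y_1$. By Gauss's lemma, $K$ divides $F$. This is impossible because $\deg K=k+1$, which proves the claim.

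Condition (ii) follows from (i), since $\phi=0$ on $\mathcal M_1$ and $\phi=2k\delta>0$ on $\mathcal M_2^\delta$. The candidates $0$ and $\delta$ therefore admit a $(k+1)$-pair, and Lemma B.2 gives $\mathcal R\ge c\tilde\rho_{k+1}$. $\square$
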